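\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Rate of PDASMD for Entropic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained analysis of PDASMD, the accelerated stochastic algorithm that Luo, Xie and Huo proposed for approximating optimal transport (OT) in $\widetilde{\cO}(n^2/\epsilon)$ operations.
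We compare the mirror iterate with its starting point and keep the final Bregman divergence, which acts as a quadratic penalty on the constraint violation.
The resulting inequality yields both the general convergence theorem, for every norm and mirror function, and the complexity theorem for OT.
The latter needs no bound on a dual solution and no perturbation of the marginals.
We also repair two points of the original argument.
One constant has to be enlarged, as we show by an example.
In addition, rounding requires a bound on the expected norm of the marginal error, which we obtain by sampling the output plan row by row, with the same mean and the same order of cost.
\end{abstract}

\section{Introduction}
The \textit{Primal-Dual Accelerated Stochastic Proximal Mirror Descent} (PDASMD) algorithm \cite{luo} is a first-order method for linearly constrained convex problems, designed with \textit{Optimal Transport} (OT) in mind.
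Section \ref{sec:ot} recalls the OT problem.
Section \ref{sec:lit} describes the known analyses and what ours adds to them.

\subsection{Optimal Transport}\label{sec:ot}
Let $C\in\R_+^{n\times n}$, and let $p,q$ belong to the probability simplex $\Delta_n$. The OT problem is
\begin{equation}\label{eq:ot}
\min_{X\in\mathcal U(p,q)}\ip CX,\qquad
\mathcal U(p,q):=\{X\in\R_+^{n\times n}: X\one=p,\ X^T\one=q\}.
\end{equation}
Let $X^*$ be a minimizer. A random matrix $\widehat X$ is an \textit{$\epsilon$-solution} if it always lies in $\mathcal U(p,q)$ and $\E\ip C{\widehat X}\le\ip C{X^*}+\epsilon$.
Following \cite{altschuler}, one produces it by rounding an approximate solution of the \textit{entropic OT} problem
\begin{equation}\label{eq:eot}
\min_{X\in\mathcal U(p,q)}\ip CX-\eta H(X),\qquad H(X):=-\sum_{i,j}X_{ij}\log X_{ij}.
\end{equation}

\subsection{Literature Review}\label{sec:lit}
Three lines of work bear on our proof.
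\begin{itemize}[leftmargin=*,noitemsep]
\item The first applies the Katyusha method \cite{katyusha} to the semi-dual \cite{genevay} of \eqref{eq:eot} and averages the primal responses, as in \cite{nesterov}.
The closest work is that of Luo, Xie and Huo \cite{luo}, whose Theorems 1 and 2 are our subject.
Their companion paper \cite{xie} treats the Euclidean case. Both papers bound the norm of the expected constraint violation.
\item The second reaches the rate $\widetilde{\cO}(n^2/\epsilon)$ with deterministic extragradient methods, based on area convexity \cite{jst,jt} or on entropic steps adapted to the marginals \cite{li}.
These analyses concern other algorithms and do not give the theorems of \cite{luo}.
From \cite{jst} we borrow the idea of treating the cost of rounding as an $\ell_1$ penalty.
\item The third develops general tools.
Our one-step estimate has the same ingredients as that of \cite{katyusha}, arranged around one tangent plane in the manner of \cite{tseng,varag}.
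Deducing objective and feasibility bounds from a quadratically penalized gap is the smoothed gap technique of \cite{tfc}.
The danger of exchanging an expectation and a supremum in primal-dual proofs was pointed out, for another algorithm, in \cite{afc}.
\end{itemize}

\begin{table}[ht]
\caption{The parts of the proofs of Theorems 1 and 2 in \cite{luo}, and what takes their place here.}
\label{tab:parts}
\begin{center}\small
\begin{tabular}{ll}
\toprule
In \cite{luo} & In this paper\\
\midrule
Lemma E.4 of \cite{katyusha} and two coupling lemmas & One direct estimate, \eqref{eq:step}\\
Outer-loop lemma and a separate first epoch & One comparison of coefficients\\
Minimization over a ball of comparison points & The single comparison point $0$\\
Two-case softmax estimate and a result of \cite{xie} & One Hessian bound for both norms\\
Perturbed marginals and the dual bound of \cite{lin} & Not needed\\
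Stopping criterion quoted from \cite{xie} & A second-moment bound, \eqref{eq:residual}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Our Contribution}
Table \ref{tab:parts} compares the two proofs. The savings come from two observations.
\begin{itemize}[leftmargin=*,noitemsep]
\item The mirror iterate records the weighted sum $G$ of all stochastic gradients, and $G$ is the accumulated constraint violation plus noise.
Its Bregman divergence from the origin therefore dominates a multiple of $\|G\|^2_{H,*}$ on every run.
Keeping this term gives one inequality (Lemma \ref{lem:penalty}) in which no dual solution appears.
\item For OT, that inequality has two nonnegative terms to spare, one for $G$ and one for the noise. Together they pay for the rounding step.
\end{itemize}
Our statements depart from the printed ones in three places, each time because the printed proof does not support the printed text.
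The output is read at the query points, as in the proof in \cite{luo} (Remark \ref{rem:query}).
A lost factor of $2$ is restored (Remark \ref{rem:constant}).
For the $\ell_\infty$ rate in OT, the output is sampled row by row (Remark \ref{rem:rounding}).
The dual iteration and all its parameters are those of \cite{luo}.

\paragraph{Paper Organization}
Section \ref{sec:main} states the algorithm and the two theorems, and Section \ref{sec:discussion} lists the remaining questions.
Appendices \ref{app:conv}--\ref{app:ot} contain the proofs.
Appendix \ref{app:examples} gives two examples, which the proofs do not use.

\section{The PDASMD Algorithm and Its Rate}\label{sec:main}
We begin with a general linearly constrained problem and then specialize to OT.

\subsection{Definition and Notation}
\textbf{Notations}: We write $\one$ for the all-ones vector and $\|C\|_\infty$ for $\max_{i,j}|C_{ij}|$.
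Throughout, $\|\cdot\|_H$ is an arbitrary norm on $\R^d$, with dual norm $\|\cdot\|_{H,*}$.

\begin{definition}[Smoothness]
A differentiable convex function $h$ on $\R^d$ is $\beta$-smooth if
$h(u)\le h(v)+\ip{\nabla h(v)}{u-v}+\frac\beta2\|u-v\|_H^2$ for all $u,v$.
\end{definition}

\begin{definition}[Mirror function]
A mirror function is a $\gamma$-smooth function $w$ on $\R^d$ whose Bregman divergence
$V_z(u):=w(u)-w(z)-\ip{\nabla w(z)}{u-z}$ satisfies $V_z(u)\ge\frac12\|u-z\|_H^2$.
\end{definition}

\subsection{General Formulation and Convergence}
Let $f$ be continuous and strongly convex on a closed convex set $Q$, which may be the whole space. We consider a feasible problem and its dual objective:
\begin{equation}\label{eq:general}
f^*:=\min\{f(x):x\in Q,\ Ax=b\},\qquad
\phi(\lambda):=\max_{x\in Q}\{\ip\lambda{b-Ax}-f(x)\},\quad\lambda\in\R^d.
\end{equation}
The maximizer in the definition of $\phi(\lambda)$ is denoted by $x(\lambda)$.

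\begin{assumption}[Finite-sum dual]\label{ass:sum}
We have $\phi=\frac1m\sum_{i=1}^m\phi_i$, with each $\phi_i$ convex and $L_i$-smooth, $L_i>0$.
\end{assumption}

Put $\bar L:=\frac1m\sum_iL_i$, $\omega_i:=L_i/(m\bar L)$ and $\psi_i:=\phi_i/(m\omega_i)$.
Then $\omega$ is a probability vector, $\phi=\sum_i\omega_i\psi_i$, and each $\psi_i$ is $\bar L$-smooth.
Algorithm \ref{alg:main} runs for $S$ epochs, and epoch $s$ consists of the $l$ steps in $I_s:=\{sl,\dots,sl+l-1\}$. Its weights are
\[
a_k:=\frac{s+4}2\quad(k\in I_s),\qquad N:=\sum_{k=0}^{Sl-1}a_k=\frac{lS(S+7)}4.
\]
In the notation of \cite{luo}, our $a_k$ is $1/\tau_{1,s}$ and our $v_k$ is $v_{k+1}$.

\begin{algorithm}[ht]
\caption{PDASMD \cite{luo}}\label{alg:main}
\begin{algorithmic}[1]
\STATE $y_0=z_0=\tilde v^0=0$.
\FOR{$s=0,\dots,S-1$}
\STATE Compute $\nabla\phi(\tilde v^s)$.
\FOR{$k\in I_s$}
\STATE $v_k=\frac1{a_k}z_k+\frac12\tilde v^s+\big(\frac12-\frac1{a_k}\big)y_k$.
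\STATE Draw $i$ from $\omega$ and set $g_k=\nabla\phi(\tilde v^s)+\nabla\psi_i(v_k)-\nabla\psi_i(\tilde v^s)$.
\STATE $z_{k+1}=\arg\min_z\{a_k\ip{g_k}z+9\bar LV_{z_k}(z)\}$.
\STATE $y_{k+1}\in\arg\min_y\{\ip{g_k}y+\frac{9\bar L}2\|y-v_k\|_H^2\}$.
\ENDFOR
\STATE $\tilde v^{s+1}=\frac1l\sum_{k\in I_s}y_{k+1}$.
\STATE \textit{Read-out:} draw $k$ uniformly from $I_s$ and set $x^{(s)}=x(v_k)$.
\ENDFOR
\STATE \textbf{Output:} $\tilde x=\frac lN\sum_s a_{sl}\,x^{(s)}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:query}
The pseudocode in \cite{luo} has $y$ in place of $v$ in the read-out.
The proof there computes $\E\tilde x$ from the points $v_k$, and the algorithm of \cite{xie} samples those points too.
We therefore treat the $y$ as a misprint, and we claim no rate for that variant.
\end{remark}

\begin{theorem}\label{thm:conv}
Let Assumption \ref{ass:sum} hold, and let $\phi$ have a minimizer $\lambda^*$ with $\|\lambda^*\|_H\le R$.
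For every mirror function and all $l,S\ge1$, the output of Algorithm \ref{alg:main} satisfies
\[
\|\E[b-A\tilde x]\|_{H,*}\le\frac{4\,(l+18\gamma)\bar LR}{l\,S(S+7)},\qquad
f(\E\tilde x)-f^*\le\frac{4\bar LR^2}{S(S+7)}.
\]
\end{theorem}
Appendix \ref{app:conv} contains the proof.

\begin{remark}\label{rem:constant}
The bounds printed in \cite{luo} are $2(l+18\gamma)\bar LR/(lS^2)$ and $R$ times this quantity.
Their derivation evaluates $\sum_{s<S}(s+4)/2$ as $S(2S+3)/4$ instead of $S(S+7)/4$. With the correct sum, the $2$ becomes a $4$ in both bounds.
Theorem \ref{thm:conv} implies both corrected bounds.
Its objective bound is free of $\gamma$, and it implies even the printed one when $l\le18\gamma$.
The printed feasibility bound is false: Appendix \ref{app:examples} gives an instance that violates it and on which ours is asymptotically sharp up to a factor $19/18$.
\end{remark}

\subsection{Application to Optimal Transport}
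Problem \eqref{eq:eot} has the form \eqref{eq:general} with
\[
Q=\{X\in\R_+^{n\times n}:X\one=p\},\quad f(X)=\ip CX-\eta H(X),\quad b-AX=X^T\one-q.
\]
Rows with $p_i=0$ vanish on $Q$ and are ignored.
The maximization in \eqref{eq:general} splits over the rows, and row $i$ of the maximizer $X(\lambda)$ is $p_i\pi_i(\lambda)$, where $\pi_i(\lambda)\in\Delta_n$ has entries proportional to $e^{(\lambda_j-C_{ij})/\eta}$.
Thus $\phi=\sum_ip_i\psi_i$ is the semi-dual, with
\begin{equation}\label{eq:psi}
\psi_i(\lambda)=\eta\log\sum_je^{(\lambda_j-C_{ij})/\eta}-\ip q\lambda-\eta\log p_i,\qquad
\nabla\psi_i=\pi_i-q.
\end{equation}

\begin{lemma}\label{lem:smooth}
Each $\psi_i$ in \eqref{eq:psi} is convex, $\frac1{2\eta}$-smooth for $\|\cdot\|_2$, and $\frac1\eta$-smooth for $\|\cdot\|_\infty$.
\end{lemma}
Appendix \ref{app:smooth} contains the proof.
We keep the parameters of \cite{luo}: $\eta=\epsilon/(4\log n)$ and $\omega=p$, with $\bar L=1/\eta$ for $\|\cdot\|_2$ and $\bar L=5/\eta$ for $\|\cdot\|_\infty$.
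In both cases the $\psi_i$ are $(\bar L/2)$-smooth.

We consider two ways to form the matrix $X^{(s)}$ of epoch $s$.
\begin{itemize}[leftmargin=*,noitemsep]
\item The \textit{common read-out} is that of Algorithm \ref{alg:main}: one uniform index $k\in I_s$ serves all rows.
\item In the \textit{row-wise read-out}, row $i$ is the average of $p_i\pi_i(v_k)$ over its own $\lceil lp_i\rceil$ independent uniform indices $k\in I_s$. This takes at most $l+n$ row evaluations.
\end{itemize}
The two have the same mean, and neither affects the dual iterates.

The output $\widetilde X$ lies in $Q$ and is rounded as in \cite{altschuler}.
Each column whose sum exceeds $q_j$ is scaled down to have sum $q_j$. This gives a matrix $X'$ and removes mass $\mu=\frac12\|\widetilde X^T\one-q\|_1$.
The vectors $p-X'\one$ and $q-X'^T\one$ are nonnegative and each has sum $\mu$. Hence
$\widehat X:=X'+\mu^{-1}(p-X'\one)(q-X'^T\one)^T$, or $\widehat X:=X'$ if $\mu=0$, belongs to $\mathcal U(p,q)$. Since $C\ge0$ and the added mass is $\mu$,
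\begin{equation}\label{eq:round}
\ip C{\widehat X}\le\ip C{\widetilde X}+\tfrac12\|C\|_\infty\|\widetilde X^T\one-q\|_1.
\end{equation}

As in \cite{luo}, an exponential or a logarithm counts as one operation, and the update of $z$ is assumed to take $\cO(n)$ operations. This holds, for example, for $w=\frac12\|\cdot\|_2^2$.

\begin{theorem}\label{thm:ot}
Let $n\ge2$, $0<\epsilon\le\|C\|_\infty$ and $l=\Theta(n)$, and choose $S$ by \eqref{eq:S}.
Then $\widehat X$ is an $\epsilon$-solution of \eqref{eq:ot}, and computing it takes
\begin{itemize}[leftmargin=*,noitemsep]
\item $\cO\Big(\frac{n^{2.5}\|C\|_\infty(1+\sqrt{\gamma/n})\sqrt{\log n}}\epsilon\Big)$ operations for $\|\cdot\|_H=\|\cdot\|_2$, with either read-out;
\item $\cO\Big(\frac{n^{2}\|C\|_\infty(1+\sqrt{\gamma/n})\sqrt{\log n}}\epsilon\Big)$ operations for $\|\cdot\|_H=\|\cdot\|_\infty$, with the row-wise read-out.
\end{itemize}
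\end{theorem}
Appendix \ref{app:ot} contains the proof. If $\epsilon>\|C\|_\infty$, then $pq^T$ is already an $\epsilon$-solution.
For $\|\cdot\|_\infty$, the choice $w=\frac12\|\cdot\|_2^2$ has $\gamma=n$ and gives the rate $\widetilde{\cO}(n^2\|C\|_\infty/\epsilon)$.

\begin{remark}\label{rem:rounding}
The proof in \cite{luo} verifies a stopping criterion for the mean $\E\widetilde X$, but the matrix that gets rounded is $\widetilde X$.
Rounding is nonlinear, and a random plan with an optimal mean can round badly (Appendix \ref{app:examples}).
What the criterion certifies is that the rounding of $\E\widetilde X$ is an $\epsilon$-solution.
Our proof gives this too, for the common read-out and within both operation counts: we bound the expectation of the convex right side of \eqref{eq:round}, and $\E\widetilde X$ does not depend on the read-out.
The row-wise draws serve only to transfer the guarantee to the computed matrix.
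\end{remark}

\section{Discussion and Future Study}\label{sec:discussion}
One penalty inequality accounts for both the convergence of PDASMD and its complexity for OT.
It also shows that the $\ell_\infty$ step is not essential.
With the row-wise read-out, formula \eqref{eq:S} gives $\cO(n^2\|C\|_\infty\sqrt{\log n}/\epsilon)$ operations for the Euclidean method ($\gamma=1$) as well.
This agrees with the gain of $\sqrt n$ that the revised version of \cite{xie} finds for fixed $\eta$.

One remaining question is whether the common read-out, rounded as computed, attains the second rate of Theorem \ref{thm:ot}. We neither prove nor disprove this.
Another is how far the argument extends to the batch algorithm of \cite{luo}. That algorithm and the Stochastic Sinkhorn bound of \cite{luo} are separate results, which we have not treated.

\appendix

\section{Proof for Theorem \ref{thm:conv}}\label{app:conv}
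In the appendices we write $\|\cdot\|$, $\|\cdot\|_*$ and $L$ for $\|\cdot\|_H$, $\|\cdot\|_{H,*}$ and $\bar L$.
We use the textbook inequality for a convex $\beta$-smooth function $h$:
\begin{equation}\label{eq:coco}
h(u)-h(v)-\ip{\nabla h(v)}{u-v}\ge\frac1{2\beta}\|\nabla h(u)-\nabla h(v)\|_*^2.
\end{equation}
It follows by optimizing over $e$ in $h(v)+\ip{\nabla h(v)}{u+e-v}\le h(u+e)\le h(u)+\ip{\nabla h(u)}e+\frac\beta2\|e\|^2$.

For $k\in I_s$ let $\sigma_k^2:=\sum_i\omega_i\|\nabla\psi_i(v_k)-\nabla\psi_i(\tilde v^s)\|_*^2$, and set
\[
\bar x:=\frac1N\sum_ka_kx(v_k),\qquad G:=\sum_ka_kg_k,\qquad \Sigma:=\sum_ka_k^2\,\E\sigma_k^2,\qquad \delta:=\phi+f^*.
\]
By weak duality, $\delta\ge0$.

\begin{lemma}[Penalty inequality]\label{lem:penalty}
If every $\psi_i$ is $L_0$-smooth, where $0<L_0\le L$, then
\[
N\,\E[f(\bar x)-f^*]+\frac{\E\|G\|_*^2}{18\gamma L}+\Big(\frac1{4L_0}-\frac1{4L}\Big)\Sigma\le2l\,\delta(0).
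\]
\end{lemma}

\begin{proof}
\textbf{One step.} Condition on the steps before $k$, drop the indices, and write $y^+,z^+$ for $y_{k+1},z_{k+1}$.
The affine function $T(u):=\ip u{b-Ax(v)}-f(x(v))$ lies below $\phi$ and equals it at $v$. It is therefore the tangent plane at $v$, and $\nabla\phi(v)=b-Ax(v)$.
The mirror step gives $\nabla w(z^+)-\nabla w(z)=-\frac a{9L}g$. Expanding the definition of $V$, we get
\begin{equation}\label{eq:three}
V_z(0)-V_{z^+}(0)=V_z(z^+)+\tfrac a{9L}\ip g{z^+}.
\end{equation}
Now
\begin{align*}
\phi(y^+)-\tfrac1{16L}\|g-\nabla\phi(v)\|_*^2
&\le\phi(v)+\ip g{y^+-v}+\tfrac{9L}2\|y^+-v\|^2\\
&\le\phi(v)+\tfrac1a\ip g{z^+-z}+\tfrac{9L}{a^2}V_z(z^+)\\
&=\phi(v)-\tfrac1a\ip gz+\tfrac{9L}{a^2}\big(V_z(0)-V_{z^+}(0)\big).
\end{align*}
The first line uses the $L$-smoothness of $\phi$ and $\ip\xi e\le\frac1{16L}\|\xi\|_*^2+4L\|e\|^2$.
The second compares the minimizer $y^+$ with the point $v+(z^+-z)/a$ and uses $\frac12\|z^+-z\|^2\le V_z(z^+)$.
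The third is \eqref{eq:three}.

Take the expectation over $i$.
The vector $g-\nabla\phi(v)$ is $\nabla\psi_i(v)-\nabla\psi_i(\tilde v)$ minus its mean, so $\E g=\nabla\phi(v)$ and $\E\|g-\nabla\phi(v)\|_*^2\le4\sigma^2$.
The mean of $\phi(v)-\frac1a\ip gz$ is
\begin{align*}
T(v-z/a)&=\tfrac1aT(0)+\tfrac12T(\tilde v)+\big(\tfrac12-\tfrac1a\big)T(y)\\
&\le-\tfrac1af(x(v))+\tfrac12\phi(\tilde v)-\tfrac{\sigma^2}{4L_0}+\big(\tfrac12-\tfrac1a\big)\phi(y).
\end{align*}
Here we used $a\ge2$, and we bounded $T(\tilde v)$ by averaging \eqref{eq:coco} over the $\psi_i$.
Put $\kappa:=\frac1{4L_0}-\frac1{4L}$. Adding $f^*$ and multiplying by $a^2$, we obtain
\begin{equation}\label{eq:step}
a\big(f(x(v))-f^*\big)+9L\big(\E V_{z^+}(0)-V_z(0)\big)+\kappa a^2\sigma^2
\le\tfrac{a^2}2\delta(\tilde v)+\big(\tfrac{a^2}2-a\big)\delta(y)-a^2\,\E\delta(y^+).
\end{equation}

\textbf{Summation.} Take full expectations, sum \eqref{eq:step} over $k$, and use $l\,\delta(\tilde v^{s+1})\le\sum_{k\in I_s}\delta(y_{k+1})$.
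With $a'=a_k+\frac12$, the term $\E\delta(y_{k+1})$ receives the coefficient $-a_k^2$ from step $k$, at most $a'^2/2-a'$ from step $k+1$, and at most $a'^2/2$ through $\tilde v^{s+1}$.
The total is at most $a'^2-a'-a_k^2=-\frac14$, so all these terms can be dropped.
Since $a_0=2$, the term $\delta(y_0)$ has coefficient $0$, and only $2l\,\delta(\tilde v^0)=2l\,\delta(0)$ remains on the right.

On the left, the first terms sum to at least $N\,\E[f(\bar x)-f^*]$ by convexity, and the last terms sum to $\kappa\Sigma$.
The divergences telescope to $9L\,\E V_{z_{Sl}}(0)$.
The mirror steps add up to $\nabla w(z_{Sl})-\nabla w(0)=-G/(9L)$, so \eqref{eq:coco} applied to $w$ gives $9LV_{z_{Sl}}(0)\ge\|G\|_*^2/(18\gamma L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $\hat x:=\E\tilde x=\E\bar x$ and $t:=N\|b-A\hat x\|_*=\|\E G\|_*$.
Since $\nabla\phi(\lambda^*)=0$, the point $x(\lambda^*)$ is feasible, and so $\delta(\lambda^*)=0$. Smoothness then gives $\delta(0)\le LR^2/2$.
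By Lemma \ref{lem:penalty} with $L_0=L$ and Jensen's inequality,
\[
N\big(f(\hat x)-f^*\big)+\frac{t^2}{18\gamma L}\le lLR^2.
\]
Dropping the second term gives the objective bound.
Next, $f(\hat x)-f^*=f(\hat x)+\phi(\lambda^*)\ge\ip{\lambda^*}{b-A\hat x}\ge-Rt/N$.
Hence $t\,(t-18\gamma LR)\le(18\gamma LR)(lLR)$, which forces $t\le18\gamma LR+lLR$. This is the feasibility bound.
\end{proof}

\section{Proof for Lemma \ref{lem:smooth}}\label{app:smooth}
\begin{proof}
Differentiating \eqref{eq:psi} shows that $\eta\,e^T\nabla^2\psi_i(\lambda)e$ is the variance of $e_j$ when $j$ is drawn from $\pi_i(\lambda)$.
This variance lies between $0$ and $\frac14(\max_je_j-\min_je_j)^2\le\min\{\frac12\|e\|_2^2,\|e\|_\infty^2\}$.
\end{proof}

\section{Proof for Theorem \ref{thm:ot}}\label{app:ot}
Write $c:=\|C\|_\infty$, and write $\bar X$ for $\bar x$.
Let $\nu:=n$ for the $\ell_2$ norm and $\nu:=1$ for the $\ell_\infty$ norm. In both cases $\|\cdot\|_2\le\|\cdot\|_*$ and $\|\cdot\|_1\le\sqrt\nu\,\|\cdot\|_*$.
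Let $\theta:=l$ for the common read-out and $\theta:=1$ for the row-wise one. We take
\begin{equation}\label{eq:S}
S:=\Big\lceil\sqrt{2B/\epsilon}\,\Big\rceil,\qquad B:=10c+Lc^2(5\gamma\nu+4n\theta)/l.
\end{equation}

\begin{proof}
\textbf{Marginal error.} Since $\nabla\phi(v)=X(v)^T\one-q$, we have
\[
N(\widetilde X^T\one-q)=G+M_1+M_2,\qquad M_1:=\sum_ka_k(\nabla\phi(v_k)-g_k),\quad M_2:=N(\widetilde X-\bar X)^T\one.
\]
For $k\in I_s$ let $d_{ik}:=\pi_i(v_k)-\pi_i(\tilde v^s)$, so that $\sum_ip_i\|d_{ik}\|_2^2\le\sigma_k^2$.
Recall that the variance $\E\|Y-\E Y\|_2^2$ of a random vector is at most $\E\|Y-u\|_2^2$ for any fixed $u$.
The summands of $M_1$ are martingale differences with conditional variances at most $a_k^2\sigma_k^2$. Hence $\E\|M_1\|_2^2\le\Sigma$.

Given the dual iterates, the read-out indices are independent and $\widetilde X$ has mean $\bar X$. The variance of $(X^{(s)})^T\one$ is at most
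\[
\frac1l\sum_{k\in I_s}\Big\|\sum_ip_id_{ik}\Big\|_2^2\quad\text{(common)},\qquad
\sum_i\frac{p_i^2}{\lceil lp_i\rceil}\cdot\frac1l\sum_{k\in I_s}\|d_{ik}\|_2^2\quad\text{(row-wise)}.
\]
In each case this is at most $\theta l^{-2}\sum_{k\in I_s}\sigma_k^2$. As $N\widetilde X=l\sum_sa_{sl}X^{(s)}$, we get $\E\|M_2\|_2^2\le\theta\Sigma$.
By $\|\cdot\|_1\le\sqrt n\,\|\cdot\|_2$ and the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:residual}
\frac{cN}2\,\E\|\widetilde X^T\one-q\|_1
\le\frac{c\sqrt\nu}2\,\E\|G\|_*+c\sqrt{n\theta\Sigma}
\le\frac{\E\|G\|_*^2}{18\gamma L}+\frac\Sigma{4L}+Lc^2\Big(\frac98\gamma\nu+n\theta\Big).
\end{equation}
The first two terms on the right are exactly the spare terms of Lemma \ref{lem:penalty} for $L_0=L/2$, a value allowed by Lemma \ref{lem:smooth}.

\textbf{Accuracy.} On $Q$ we have $0\le\ip CX\le c$ and $H(p)\le H(X)\le H(p)+\log n$.
Since $\eta\log n=\epsilon/4$ and $f^*\le f(X^*)$, it follows that
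\[
\delta(0)=f^*-f(X(0))\le c+\frac\epsilon4\le\frac{5c}4,\qquad \ip C{\bar X-X^*}\le f(\bar X)-f^*+\frac\epsilon4.
\]
We apply \eqref{eq:round} and $\E\widetilde X=\E\bar X$, then \eqref{eq:residual} and Lemma \ref{lem:penalty}, and finally $N\ge lS^2/4$:
\begin{align*}
\E\ip C{\widehat X-X^*}&\le\frac\epsilon4+\E[f(\bar X)-f^*]+\frac c2\,\E\|\widetilde X^T\one-q\|_1\\
&\le\frac\epsilon4+\frac{\frac52lc+Lc^2(\frac98\gamma\nu+n\theta)}N\le\frac\epsilon4+\frac B{S^2}\le\epsilon.
\end{align*}

\textbf{Operation count.} The update of $y$ is $v-g/(9L)$ for $\|\cdot\|_2$ and $v-\|g\|_1\operatorname{sign}(g)/(9L)$ for $\|\cdot\|_\infty$, so an inner step takes $\cO(n)$ operations.
An epoch, including its full gradient and read-out, takes $\cO(n^2+nl)=\cO(n^2)$ operations, and so does the rounding.
Since $L=\cO(\epsilon^{-1}\log n)$ and $\epsilon\le c$, the total is
\[
\cO(n^2S)=\cO\Big(\frac{n^2c}\epsilon\sqrt{(\theta+\gamma\nu/n)\log n}\Big).
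\]
The first claim is the case $\nu=n$, $\theta\le l$. The second is the case $\nu=\theta=1$.
\end{proof}

\section{Examples for Remarks \ref{rem:constant} and \ref{rem:rounding}}\label{app:examples}
\paragraph{The constant in the feasibility bound.}
Let $R=1+S(S+9)/72$, and minimize $f(x)=x^2/2-Rx$ over $Q=[-1,1]$ subject to $x=0$.
Take $m=l=1$ and $w(\lambda)=\lambda^2/2$, so that $L=\gamma=1$ and $\lambda^*=R$.
For $\lambda\le R-1$ we have $x(\lambda)=1$ and $\phi'(\lambda)=-1$.

We claim that $z_k=k(k+7)/36$ and $y_k\le k(k+9)/72$ for $k\le S$. This holds for $k=0$. If it holds for some $k<S$, then
\[
v_k+\frac19=\frac{2z_k+(k+2)y_k}{k+4}+\frac19\le\frac{k^3+15k^2+54k+32}{72(k+4)}\le\frac{(k+1)(k+10)}{72}\le R-1.
\]
Thus $g_k=-1$, $y_{k+1}=v_k+\frac19$ and $z_{k+1}=z_k+\frac{k+4}{18}$, which proves the claim for $k+1$.

The output is therefore $1$, whether it is read at the $v_k$ or at the $y_k$, and the constraint violation is $1$.
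As $S\to\infty$, the bound $38R/S^2$ printed in \cite{luo} tends to $19/36$, while the bound of Theorem \ref{thm:conv} tends to $19/18$.
For an example with $Q=\R$, fix a large $S$ and add $K\max\{|x|-1,0\}^2$ to $f$. This preserves $L$ and $\lambda^*$, and the output tends to $1$ as $K\to\infty$.

\paragraph{An optimal mean can round badly.}
Take $p=(\frac23,\frac13)$, $q=(\frac13,\frac23)$ and
\[
C=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
\widetilde X=\frac13\begin{pmatrix}2&0\\0&1\end{pmatrix}\ \text{ or }\ \frac13\begin{pmatrix}0&2\\0&1\end{pmatrix},
\]
each with probability $\frac12$.
The mean of $\widetilde X$ is feasible and has cost $0$.
The second matrix rounds to $pq^T$, whose cost is $\frac19$, so $\E\ip C{\widehat X}\ge\frac1{18}$.

\end{document}
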